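# Lost Time Is Never Found Again: Winning Timed Games Under Some Positive Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Larsen and Zimmermann introduced timed games in which control actions are scheduled for later execution, and proved them undecidable when the number of pending actions is unbounded. We study these games without such a bound in the case of *pure* delay: all actions are delayed by the same amount, are executed in the order in which they were scheduled, and are invisible to the plant until then.

For every rational $r>0$, it is undecidable whether the controller wins under delay $r$, and also whether she wins under some delay greater than $r$, even for reachability conditions. For $r=0$, the second question is decidable: determining whether a timed parity game can be won under *some* positive delay is ExpSpace-complete. If it can, then a doubly-exponentially small delay and doubly-exponentially many pending actions suffice.

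**Keywords:** Timed Games · Delayed Control · Implementability

## 1 Introduction

A winning strategy in a timed game [18] may react to an event at the instant it happens. No implementation can do so, since sensing, computing and communicating all take time. Faster hardware makes this delay smaller, but never zero. Before building a controller, one therefore wants to know whether any hardware is fast enough, i.e., whether the game can be won under some positive delay.

Several lines of work come close to this question.

- *Games under delayed control.* Chen et al. [8] solve safety games on finite graphs under a given delay, and Fränzle et al. [14] decide whether such games can be won under every delay. Larsen and Zimmermann [17] carried the model over to real time. Their games are undecidable in general, and decidable for given delays and a given bound on the number of pending actions. Their undecidability proof uses a plant that sees when an action is scheduled.
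- *Robust control.* Chatterjee, Henzinger and Prabhu [7] solve timed parity games with a given jitter and response time. Whether some positive perturbation of the controller's timing can be tolerated is decidable for various reachability and Büchi conditions [2,5,21]. In these models, the controller knows the state in which her action takes effect, and nothing is pending. De Wulf et al. [10] decide whether a *given* controller remains safe under some positive reaction delay.
- *Limited observation.* Timed control is undecidable under partial observation [4], and also when one asks for the existence of a suitable sampling rate [6].

Delay combines the difficulties of these settings. Consider a robot arm that receives commands over a network. The arm notices a command only when it arrives. By then it may have moved, and the command can no longer be withdrawn. Arbitrarily many commands may be in transit, however short the delay is. We call this *pure delay*. To our knowledge, it was not known whether games under pure delay can be solved, either for a given delay or for an unspecified one.

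We answer both questions, with no bound on the number of pending actions. For a rational $r\ge0$, consider the problem of deciding whether the controller wins a given timed parity game under some pure delay $\delta>r$. We show that it is decidable if and only if $r=0$.

1. For every rational $r>0$ the problem is undecidable, and so is winning under the delay $r$ itself. Reachability games with four clocks suffice (Theorem 1). Hence, the undecidability found in [17] needs neither a plant that sees the scheduling nor a delay as long as one time unit.
2. For $r=0$ the problem is ExpSpace-complete (Theorems 2 and 3). If the answer is positive, then the controller wins under all delays below a doubly-exponentially small threshold, with at most doubly-exponentially many pending actions. Both bounds have the right order.

Intuitively, a plant can measure a fixed rational delay, because several reaction times add up to an integer. It can then force the controller to operate her schedule as a queue. If the delay may be as small as the controller likes, she can instead empty her schedule regularly, during pauses in which no clock crosses an integer. The difficulty is to decide whether one positive delay works for an entire infinite play.

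We borrow three ideas. The queue encoding of counters is taken from [17]. Summarizing a block of actions by its effect on an automaton is standard for delay games [15,16]. Finally, we replace a boundedness condition by an $\omega$-regular one, recover a bound by pumping a finite-memory strategy, and place new points at midpoints. Here we follow the treatment of register games by Exibard, Filiot and Khalimov [13]; see also Bojańczyk [3].

## 2 Preliminaries

We write $\mathrm{frac}(t)$ for the fractional part of a real number $t$.

### 2.1 Timed Automata and Timed Games

A timed automaton [1] is a tuple $\mathcal A=(L,\ell_0,\mathsf{Act},X,E,\mathsf{Inv})$ of locations, initial location, actions, clocks, edges and invariants. Each edge has a guard, an action and a set of clocks to be reset. Guards and invariants are conjunctions of constraints $x\sim k$, with ${\sim}\in\{<,\le,=,\ge,>\}$ and $k\in\mathbb N$ written in binary. A state $(\ell,v)$ consists of a location and a clock valuation satisfying its invariant. Runs are defined as usual. In particular, an infinite run may take a bounded amount of time.

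A timed game $\mathcal G=(\mathcal A,\mathsf{Act}_c,\mathsf{Act}_u,\Omega)$ partitions the actions into control actions and uncontrollable actions, and assigns a priority $\Omega(\ell)\le 2|L|$ to each location. We call $\mathcal A$ the *plant*, and write $|\mathcal G|$ for the length of the description of $\mathcal G$. As in [17], every control action can be executed in every state. An infinite sequence of locations satisfies the parity condition if the largest priority occurring infinitely often is even.

Our lower bounds use two sinks, $\mathsf{win}$ with priority $0$ and $\mathsf{lose}$ with priority $1$. In a *reachability* game all other locations have priority $1$, and in a *safety* game they have priority $0$. In these constructions, every control action for which we specify no edge leads to $\mathsf{lose}$.

### 2.2 Parity Games

**Proposition 1 ([20,12]).**

1. *A nondeterministic Büchi automaton with $m$ states can be turned into an equivalent deterministic parity automaton with $2^{O(m\log m)}$ states, in time polynomial in this number and the size of the alphabet.*
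2. *The winner of a parity game on a finite graph has a positional winning strategy.*

## 3 Timed Games under Pure Delay

In this section, we define the game between the controller (she) and the environment (he) under a delay $\delta>0$.

A *command* $(a,u)$ consists of a control action $a$ and a *due time* $u$. A position $(t,\ell,v,\sigma)$ consists of the current time, a state of the plant, and a finite list $\sigma$ of pending commands, the *schedule*. Initially, the time and all clocks are zero, the location is $\ell_0$, and $\sigma$ is empty. A round is played as follows.

1. The controller proposes a time $s\in[t,t+1]$, possibly together with a control action $a$.
2. The environment lets time pass until some $t'\in[t,s]$. He must respect the invariant, and may not pass the due time of the first command in $\sigma$. Then he does one of the following.
   - He takes an uncontrollable edge.
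   - If the first command is due at $t'$, he *executes* it: he takes an edge labeled with its action and removes it from $\sigma$.
   - If $t'=s$, he *accepts* the proposal. If it contains an action $a$, then $(a,s+\delta)$ is appended to $\sigma$, and we say that $a$ is *scheduled* at time $s$.

The environment loses if he has no move. An infinite play *stalls* if it takes bounded time and contains only finitely many edges. The controller wins an infinite play if it does not stall and satisfies the parity condition. She *wins $\mathcal G$ under delay $\delta$* if she has a strategy, which may depend on the whole history, that wins every play.

We often describe the environment's behavior by the edges he takes. It is then understood that he accepts all proposals that are earlier than his next edge. A winning strategy does not stall, so against such a strategy he gets to take that edge after finitely many rounds.

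**Remark 1.** For integer $\delta$, this corresponds to the games of [17] with a single delay in which all scheduling actions are unguarded self-loops. There are two further differences. We use proposals in the style of [9], so that the controller cannot win by blocking time. Also, commands with the same due time are executed in the order of scheduling, whereas [17] allows every order. Our lower bounds do not depend on the order of simultaneous commands that a winning controller could exploit: the winning strategies in their proofs only need to order an answer after the commands scheduled before it.

**Remark 2.** A plant can enforce a reaction time by a *question*. The environment chooses a bit $\beta$, which is stored in the location. There are two control actions $\mathsf{ans}_0$ and $\mathsf{ans}_1$, and the next one to be executed must be $\mathsf{ans}_\beta$. The controller can answer exactly $\delta$ time units after the question. She cannot be faster, because the environment can choose $\beta$ so that the first answer already in the schedule, if there is one, is wrong. Against this choice, a correct answer is always scheduled after the question.

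**Example 1.** A clock that is reset whenever it reaches $1$ remembers a fractional part. So a plant can store an interval $I$, initially $[0,1]$. In each of $N$ stages of fixed length, the environment splits $I$ at a point of his choice, and the controller then has one time unit to choose which part is kept. Afterwards, the environment poses a question when the fractional part of the time is the left end of $I$. The answer must arrive by the right end.

The environment does best by bisecting, and the controller by keeping the longer part. So she wins if and only if $\delta\le 2^{-N}$. The stages can be counted by comparing a clock with a constant written in binary. Hence, the delay may have to be doubly-exponentially small in $|\mathcal G|$. If the environment may instead choose when to pose the question, then no positive delay is small enough, although a controller without delay would win.

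## 4 Undecidability for Given Delays

In this section, we show that no positive rational threshold on the delay can be handled algorithmically. As in [17], the schedule serves as a queue. However, our plant does not see what is put into the queue, so it has to verify this indirectly.

A *queue machine* has a finite alphabet $\Sigma$ and finitely many states. One state is halting, and every other state is reading or writing. In a writing state, the machine appends a fixed letter to its queue and moves to a fixed state. In a reading state, it removes the first letter and, depending on that letter, changes state and appends at most one letter. Every step that appends a letter is called a *write*. The machine starts in a writing state with an empty queue, and we only consider machines whose queue is nonempty after every step.

Halting is undecidable for such machines. They simulate two-counter machines [19] by keeping both counters in unary, followed by a divider, and rotating the queue once per instruction [17].

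**Theorem 1.** *Let $r>0$ be rational. The following problems are undecidable, even for reachability games with four clocks: Given a timed game, does the controller win under delay $r$? Given a timed game, does she win under some delay $\delta>r$?*

*Proof.* Let $r=p/q$ with positive integers $p$ and $q$. From a queue machine $\mathcal M$, we construct a reachability game with the following two properties, which imply both claims.

- (a) If the controller wins under some delay $\delta\ge r$, then $\mathcal M$ halts.
- (b) If $\mathcal M$ halts, then there is an $\eta_0>0$ such that she wins under every $\delta\in[r,r+\eta_0)$.

The control actions are the letters of $\Sigma$, an idle action $\circ$, and the two answers. The clocks are $x_0,x_1,y_0,y_1$.

The plant simulates the finite control of $\mathcal M$. In a writing state, it performs a step when $\circ$ is executed. In a reading state, it performs a step when a letter is executed, and treats this letter as the head of the queue. The halting state is $\mathsf{win}$. The $i$-th write resets $x_{i\bmod 2}$, and the $m$-th executed letter resets $y_{m\bmod2}$. The location also records the last executed letter, the parity of the number of writes, and the parity of the number of executed letters.

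At each write that does not enter the halting state, the environment may abandon the simulation and start an *audit*. The edge doing so performs the same resets and updates as the write, stores the written letter, and poses a question. The audit has three stages.

1. The plant waits for the answer. Meanwhile it ignores $\circ$ and keeps recording executed letters as above.
2. When the answer is executed, the two parities must agree, the last executed letter must be the stored one, and $y_0,y_1\le4p$ must hold. Otherwise the plant enters $\mathsf{lose}$. On this edge, the environment also chooses an index $j\in\{0,1\}$.
3. When $y_j=4p$, an invariant forces the environment to start a series of $q-1$ questions. Each question after the first is posed at the moment the previous one is answered. At the end of the series (immediately if $q=1$), the plant enters $\mathsf{win}$ if $x_j<5p$, and $\mathsf{lose}$ otherwise.

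Suppose that $x_j$ was last reset at time $w$ and $y_j$ at time $T$. By Remark 2, the controller can pass the third stage only if
$$T+(q-1)\delta<w+p. \tag{1}$$
If her schedule is empty after the second stage, then (1) is also sufficient. For $\delta\ge r$, inequality (1) implies $T<w+\delta$. In that case, a letter executed at time $T$ was scheduled strictly before time $w$.

*Proof of (a).* Fix a winning strategy, and consider the play in which the environment never starts an audit. It reaches the halting state. Consider its writes before the final step. Let $w_i$ be the time of the $i$-th write and $b_i$ its letter, and let $N_i$ be the number of letters scheduled before the round in which it occurs. Set $w_0=N_0=0$. We show by induction that $N_i=i$ and that the $i$-th scheduled letter is $b_i$.

Let the environment deviate by starting an audit at the $i$-th write, choosing all bits as in Remark 2. Let $N$ be the number of letters executed before the first answer. This answer is scheduled after the question, so $N\ge N_i$. By the second stage, $N\equiv i\pmod 2$ and the $N$-th letter is $b_i$.

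The controller must pass the third stage for both values of $j$.

- For $j\equiv i$, this shows that the $N$-th letter was scheduled before time $w_i$. So $N=N_i$.
- For $j\not\equiv i$, it shows that the $(N-1)$-st letter, if there is one, was scheduled before time $w_{i-1}$. So $N-1\le N_{i-1}$.

Thus $i-1=N_{i-1}\le N_i\le i$, and the parity condition of the second stage gives $N_i=i$. This completes the induction.

Whenever $\mathcal M$ reads its $m$-th letter, it has already written at least $m$ letters. We have just shown that the $m$-th executed letter is then the $m$-th written one. By induction on the steps, the plant follows the true run of $\mathcal M$. So $\mathcal M$ halts.

*Proof of (b).* First, we assign strictly increasing *nominal times*, starting with $0$, to the finitely many steps of $\mathcal M$. A letter is nominally due one time unit after it is written. A reading step takes place when the head of the queue is due. Every other step after the first takes place strictly between the previous step and the time at which the head is due. Inductively, after each step the due times in the queue are strictly increasing and lie in the future, so this assignment is well defined.

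Let $g>0$ be a lower bound on the nominal time between consecutive steps. Choose $\lambda\in(0,r)$ with $2\lambda<g(r-\lambda)$, and set $\eta_0=\lambda/q$. Let $\delta=r+\eta$ with $0\le\eta<\eta_0$. Note that $\delta<2p$.

The controller lets a step with nominal time $u$ happen at time $2p+(r-\lambda)u$. To do so, she schedules $\circ$ for all steps from writing states. For the $i$-th write, which happens at time $w_i$, she schedules its letter $b_i$ at time $w_i-\lambda-\eta$, so that it is due at $w_i+r-\lambda$. All scheduling times are positive. Since $\lambda+\eta<g(r-\lambda)$, the letter $b_i$ is scheduled strictly between writes $i-1$ and $i$. If there is no audit, the plant reaches $\mathsf{win}$.

If an audit starts at the $i$-th write, then exactly the letters $b_1,\dots,b_i$ have been scheduled. From now on, the controller only answers questions, each as early as possible. The first answer is executed at time $w_i+\delta$, after all other pending commands. So the parities and the last letter are correct.

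Both $y$-clocks are at most $4p$ at this moment:

- The letter $b_i$ was executed after time $w_i$.
- If $i\ge2$, then $b_{i-1}$ was executed no earlier than $w_i$, since the queue is never empty.
- If $i=1$, then $y_0=2p+\delta$.

Finally, both choices of $j$ give $T\le w+r-\lambda$, where $T=w=0$ if $i=1$ and $j=0$. Hence
$$T+(q-1)\delta\le w+p-\lambda+(q-1)\eta<w+p,$$
and the controller passes the audit. ∎

## 5 Decidability for Small Delays

We now turn to the threshold $r=0$. Fix a timed game $\mathcal G$ with $n$ clocks and largest constant $\kappa$, and let $K=3n+3$.

Intuitively, we cut a play into short phases. At the start of a phase, the controller inspects the state and commits to all commands of the phase. She needs time to react, so a phase has to begin with an interval in which no clock crosses an integer. To keep track of such intervals, she maintains at most $K$ markers on the fractional parts of time. We record only the order of the markers, and require that the controller does not subdivide an interval between markers forever. This results in a finite game.

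### 5.1 Configurations and Phases

A *configuration* $c=(t,\ell,v,M)$ consists of a time, a state of the plant, and a set $M\subseteq[0,1)$ of at most $K$ *markers* that contains $0$ and $\mathrm{frac}(t)$. Markers carry distinct names from $\{1,\dots,K\}$. We treat $1$ as an additional permanent marker, which is not counted. The *reset points* of $c$ are the numbers $\mathrm{frac}(t-v(x))$ for $x\in X$. A *gap* is an open interval between neighboring markers. It is *free* if it contains no reset point.

The *type* of $c$ consists of

- the location $\ell$,
- the numbers $\min(\lfloor v(x)\rfloor,\kappa+1)$ for $x\in X$, and
- the order, including equalities, of $\mathrm{frac}(t)$, the named markers, and the reset points of the individual clocks.

There are exponentially many types.

A *retiming* is an increasing bijection $h$ of $\mathbb R$ with $h(u+1)=h(u)+1$ for all $u$. It preserves all comparisons of time differences with integers. Applying it to the reset times of the clocks and to all times in a run therefore yields a run along the same edges. Two configurations of the same type differ only by a retiming and by the integer parts of clocks whose value is at least $\kappa+1$. These integer parts affect neither guards, nor invariants, nor later types.

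A *phase* from $c$ is given by an end time $e\in(t,t+1)$ with $\mathrm{frac}(e)\in M$. A *batch* is a finite list of commands with nondecreasing due times in $(t,e]$. A *segment* for a batch is a run that starts in $(\ell,v)$ at time $t$ and satisfies the following conditions.

- Its control edges execute commands of the batch, in order and at their due times.
- Time passes neither $e$ nor the due time of an unexecuted command.
- It ends as soon as the time is $e$ and all commands have been executed. If this never happens, it has infinitely many edges.

The *outcome* of a finite segment is the pair consisting of the type of its final configuration, with $M$ unchanged, and the largest priority it visits. A batch is *admissible* if all its infinite segments satisfy the parity condition. An *offer* is the set of all outcomes of some admissible batch.

**Lemma 1.** *The offers depend only on the type of $c$ and the name of the marker $\mathrm{frac}(e)$. Each offer is obtained from an admissible batch of length at most $B$, where $B$ is doubly-exponential in $|\mathcal G|$. Whether a given set is an offer can be decided in space exponential in $|\mathcal G|$.*

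*Proof.* The first claim holds because retimings map batches to batches and segments to segments. For the other two, we construct a finite automaton that reads batches.

Call the markers and reset points of $c$ *cut points*. The times in $(t,e]$ whose fractional parts are cut points divide $(t,e]$ into at most $2(K+n)$ *pieces*, namely these times and the open intervals between them.

The *code* of a batch lists its actions in order. The first command, and every command due later than its predecessor, is preceded by a symbol $\langle J\rangle$, where $J$ is the piece containing its due time. If no command is due at $e$, the code ends with $\langle\{e\}\rangle$.

A segment splits into *stretches*, one for each symbol of the code.

- A stretch for $\langle J\rangle$ leads from a time $u$ to a prescribed time $u'>u$ in $J$. It takes only uncontrollable edges, at times in $[u,u')$.
- A stretch for an action $a$ takes no time. It consists of uncontrollable edges followed by an $a$-edge.

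An infinite segment stops early, in a stretch with infinitely many uncontrollable edges.

The *extended type* of a state at time $u\in[t,e]$ is defined like a type, but includes all cut points in the order. We claim that the symbol and the extended type at the start of a stretch determine two things: the possible pairs of final extended type and largest priority, and whether the stretch can be infinite and violate the parity condition.

Consider two states of the same extended type that are reached from $c$ at times $u_1$ and $u_2$. Up to the irrelevant integer parts, a retiming that fixes all cut points maps the first to the second. This proves the claim for actions. For a symbol $\langle J\rangle$, let $u_1',u_2'\in J$ be the two prescribed times. Every reset point of the $i$-th state is a cut point or the fractional part of a time in $[t,u_i]$. As $e<t+1$, the only reset points met during $(u_i,e]$ are cut points. So the retiming can be chosen to map $u_1'$ to $u_2'$ as well, which proves the claim.

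The states of our nondeterministic automaton are the pairs of an extended type and the largest priority seen so far, together with an absorbing state $\bot$. Its transitions describe the possible stretches, and lead to $\bot$ if the stretch can be infinite and violate the parity condition. The number $m$ of states is exponential. The transitions can be computed in exponential time from the region graph [1] of the plant, extended by clocks for the cut points and for $u'$. Finite stretches correspond to paths in this graph, and infinite ones to reachable cycles.

By the claim, the set of states reached on the code of a batch determines its outcomes, and it contains $\bot$ exactly if the batch is not admissible. After each command, consider the pair consisting of the set of states reached and the current piece. If two commands yield the same pair, delete the part of the code after the first of them, up to and including the second. The result is again the code of a batch, and it leads to the same final set. Hence $B=2(K+n)2^m$ commands suffice.

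To recognize an offer, we guess a code symbol by symbol and store only the current pair. Savitch's theorem completes the proof. ∎

### 5.2 The Marker Game

The *marker game* is played by Eve and Adam on types. It starts in the type of $(0,\ell_0,\mathbf 0,\{0\})$. Eve has three kinds of moves.

- She removes a marker other than $0$, $1$ and $\mathrm{frac}(t)$.
- If there are fewer than $K$ markers, she inserts one with an unused name into a free gap.
- If the gap that starts at $\mathrm{frac}(t)$ is free, she plays a phase. She chooses the marker at which it ends and an offer. Adam picks an outcome from the offer, which gives the next type and the priority of the phase.

A *chain* along a play $\theta_0\theta_1\cdots$ is a finite or infinite sequence of closed intervals $I_0\supseteq I_1\supseteq\cdots$ such that the endpoints of $I_j$ are two distinct markers of $\theta_j$. A move changes at most one marker. Hence $\theta_j$, $\theta_{j+1}$ and the names of the endpoints determine whether $I_j\supseteq I_{j+1}$ holds and whether the inclusion is strict. A *collapse* is a chain with infinitely many strict inclusions.

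A player who cannot move loses. Eve wins an infinite play if it has infinitely many phases, their priorities satisfy the parity condition, and there is no collapse.

**Lemma 2.** *If the controller wins $\mathcal G$ under some delay $\delta>0$, then Eve wins the marker game.*

*Proof.* Let $f$ be a winning strategy. Choose $\varepsilon>0$ such that $1/\varepsilon\ge n+2$ is an integer and $(n+1)\varepsilon<\delta$. We call the multiples of $\varepsilon$ *grid points*, and the open intervals between consecutive grid points *cells*.

Eve maintains a configuration $(t,\ell,v,M)$ of the current type, and a finite play of $\mathcal G$ that is consistent with $f$. Each time she begins to prepare a phase, the following conditions hold.

1. The play ends with an unanswered proposal for a time $s\ge t$. Letting time pass until $t$ leads to the state $(\ell,v)$, and no pending command is due at or before $t$.
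2. There are at most $2n+2$ markers, all of them grid points. Each reset point is a marker or lies in a cell whose two ends are markers.
3. Modulo $1$, the cell $(t,t+\varepsilon)$ contains no reset point.

These conditions hold initially, after the first proposal of $f$.

The cells $(t+j\varepsilon,t+(j+1)\varepsilon)$ for $1\le j\le n+1$ are distinct modulo $1$. So one of them contains no reset point. Let $e$ be its left end. Then $e<t+\delta$ and $e+\varepsilon\le t+1$.

Eve inserts, modulo $1$, all grid points in $(t,e]$ that are not yet markers. Each of them lies in a gap longer than $\varepsilon$, which is free by condition 2. There are now at most $K$ markers. The gap starting at $\mathrm{frac}(t)$ is a single cell, which is free by condition 3. So Eve may play a phase that ends at $e$.

Consider the batch of all pending commands that are due in $(t,e]$. Every command scheduled from now on is due no earlier than $t+\delta>e$. Hence, the environment can follow any segment for this batch against $f$. Since $f$ is winning, the batch is admissible, and Eve offers its set of outcomes.

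When Adam has picked an outcome, Eve extends her play by a segment with that outcome. She then lets the environment accept proposals until one is made for a time $s\ge e$. This takes finitely many rounds, as $f$ does not stall, and it restores condition 1 at time $e$.

All new reset points come from times in $[t,e]$, where every grid point is marked. So Eve can restore condition 2 by removing all markers except $0$, $1$, $\mathrm{frac}(e)$ and at most two per clock. Modulo $1$, the cell $(e,e+\varepsilon)$ is disjoint from $[t,e]$. It therefore still contains no reset point, which is condition 3.

Unless Adam gets stuck, Eve plays infinitely many phases. Their segments form a play consistent with $f$, so their priorities satisfy the parity condition. All markers are grid points, so every strict inclusion in a chain shortens the interval by at least $\varepsilon$. Hence there is no collapse. ∎

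For the converse, we need a strategy of Eve with small memory. The infinite plays that she loses are recognized by a nondeterministic Büchi automaton with $O(K^2+|L|)$ states. It guesses the last phase, or an odd priority that is the largest to occur infinitely often, or the names of the endpoints in a collapse.

By Proposition 1, her winning condition is recognized by a deterministic parity automaton of exponential size. The product of this automaton with the marker game is a finite parity game, which we call $\mathcal H$. Let $N$ be the number of Eve's vertices in $\mathcal H$. These are pairs of a type and an automaton state, so $N$ is exponential in $|\mathcal G|$. Set $D=N(K+1)^2$.

**Lemma 3.** *If Eve wins the marker game, then the controller wins $\mathcal G$ under every delay $\delta\in(0,2^{-D}]$, with at most $B$ pending commands.*

*Proof.* Fix a positional winning strategy for Eve in $\mathcal H$.

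First, every finite chain along a play consistent with this strategy has fewer than $D$ strict inclusions. Otherwise, consider index $0$ and the indices directly after the first $D$ strict inclusions. Two of these $D+1$ indices agree on the vertex of $\mathcal H$ and on the names of both endpoints. Repeating the moves between them forever yields a play that is consistent with the strategy and has a collapse. This is a contradiction.

The controller follows Eve's strategy on the actual states of the plant. She keeps the markers in her memory, and inserts each new marker at the *midpoint* of its gap.

We claim that, at every step, each interval $I$ between two distinct markers is the last element of a chain with some number $k$ of strict inclusions such that $|I|\ge2^{-k}$. Initially, the only such interval is $[0,1]$. If both endpoints of $I$ existed one step earlier, we extend the chain for $I$ by $I$ itself. Otherwise, one endpoint is the new midpoint $z$ of a gap $(z_0,z_1)$. By symmetry, assume $I=[z,z_2]$ with $z_2\ge z_1$. The interval $[z_0,z_2]$ existed one step earlier, strictly contains $I$, and is at most twice as long. Extending its chain by $I$ proves the claim.

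Since $k<D$, every gap has length at least $2^{1-D}>\delta$.

Eve's strategy is winning, so it plays a phase after finitely many insertions and removals. Suppose that this phase leads from time $t$ to time $e$. By Lemma 1, the controller can pick an admissible batch of length at most $B$ whose set of outcomes from the actual configuration is Eve's offer.

The gap starting at $\mathrm{frac}(t)$ is free and longer than $\delta$. So there is a retiming that is the identity outside this gap, modulo $1$, and moves all due times of the batch beyond $t+\delta$. It fixes the configuration and $e$, and therefore preserves admissibility and outcomes. We replace the batch by its image.

The controller now plays as follows.

- As long as some command of the batch has not been scheduled, she proposes the first such command, $\delta$ time units before its due time.
- Afterwards, as long as the schedule is nonempty, she proposes the current time plus one, without an action. The environment then has to take an edge.
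- Once the schedule is empty, she proposes the time $e$, without an action, until it is reached.

If the environment reaches $e$ in the last case by taking an edge at time $e$, this edge counts as part of the next phase. At most $B$ commands are pending at any time.

If the environment gets stuck, the controller wins. If a phase lasts for infinitely many rounds, then it contains infinitely many edges, because only finitely many proposals are accepted in it. The play then ends in an infinite segment of an admissible batch, and the controller wins.

Otherwise, the phase yields a finite segment. Its outcome belongs to Eve's offer, and the controller takes it as Adam's move. If this happens forever, then time diverges, since each phase is longer than $\delta$. The parity condition holds because Eve's strategy is winning. ∎

We can now prove the main result.

**Theorem 2.** *The following problem is in ExpSpace: Given a timed parity game $\mathcal G$, does the controller win under some delay $\delta>0$?*

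*Furthermore, there is a polynomial $P$ such that, if she does, she wins under every positive delay $\delta\le2^{-2^{P(|\mathcal G|)}}$ with at most $2^{2^{P(|\mathcal G|)}}$ pending commands.*

*Proof.* By Lemmas 2 and 3, the answer is positive if and only if Eve wins $\mathcal H$. The two bounds follow from Lemma 3.

The game $\mathcal H$ may contain doubly-exponentially many offers, so we do not construct it. A positional strategy selects at most one move at each of Eve's $N$ vertices, and each offer has exponential size. We guess such a strategy and verify its offers with Lemma 1. We then check, in the graph of exponential size that it induces, that Eve has a move at every reachable vertex and that the largest priority on every reachable cycle is even. All of this takes exponential space, and Savitch's theorem removes the nondeterminism. ∎

## 6 Small Delays Are ExpSpace-Hard

In this section, we match the upper bound. However small the delay is, the environment can demand a long sequence of actions within an even shorter interval. The controller then has to produce the whole sequence without seeing how it is checked.

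An instance of the *exponential corridor tiling problem* consists of a finite set of tiles, a horizontal and a vertical compatibility relation, an initial and a final tile, and a number $n$ in unary. A solution fills a rectangle with $2^n$ columns and any positive number of rows, such that adjacent tiles are compatible, the first row begins with the initial tile, and the last row ends with the final tile.

**Proposition 2 (see [11]).** *Deciding whether an instance has a solution is ExpSpace-complete.*

**Theorem 3.** *The following problem is ExpSpace-hard, both for reachability games and for safety games: Given a timed game, does the controller win under some delay $\delta>0$?*

*Proof.* We encode a solution row by row, as a word of blocks followed by the action $\mathsf{end}$. A block consists of a column address with $n$ bits and a tile. A word encodes a solution if and only if it passes all of the following checks.

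- *Format.* The word is a nonempty sequence of blocks followed by $\mathsf{end}$. The first block has address $0$ and the initial tile. The last block has address $2^n-1$ and the final tile. Consecutive tiles are horizontally compatible, unless the second has address $0$.
- *Bit $k$, for $1\le k\le n$.* Two consecutive addresses differ in bit $k$ exactly if all less significant bits of the first address are $1$.
- *Column $j$, for $0\le j<2^n$.* Successive blocks with address $j$ have vertically compatible tiles.

Each check of the first two kinds is performed by a deterministic finite automaton of polynomial size. A single such automaton performs all column checks if it can test the bits of $j$.

The plant has clocks $z,z',x_1,\dots,x_n$, and $z$ is never reset. Invariants force the environment to do two things.

1. At some time $\varepsilon\in(0,1)$, he resets $z'$.
2. At time $2$, he passes through $n$ locations, in the $i$-th of which he may reset $x_i$. Then he selects the format check, a bit check, or the column check.

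Until time $3$, the guard $x_i<1$ tells whether he has reset $x_i$. We use this as the $i$-th bit of $j$.

The selected check reads the control actions executed while $z>2$ and $z'<2$, i.e., during $(2,2+\varepsilon)$. It enters $\mathsf{win}$ when it accepts and $\mathsf{lose}$ when it rejects. Control actions at other times lead to $\mathsf{lose}$, and so does an uncontrollable edge with guard $z'\ge2$. This plant has polynomial size.

Suppose there is a solution, and let $\delta\le1$. The controller learns $\varepsilon$ before time $1$. She schedules the encoding of the solution with distinct due times in $(2,2+\varepsilon)$, and every play reaches $\mathsf{win}$.

Suppose there is no solution, and let $\delta>0$. The environment picks $\varepsilon<\delta$. Then every command due before $2+\varepsilon$ is scheduled before time $2$. So at time $2$ he knows the word that will be read, and selects a check that it does not pass. The play then stalls or reaches $\mathsf{lose}$.

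Thus the reduction is correct for both winning conditions. ∎

In this game, the environment can force the entire solution to be pending at once. Some instances have only solutions with doubly-exponentially many rows, e.g., those that simulate a binary counter with $2^n$ bits. So the bound on pending commands in Theorem 2 is optimal up to the choice of the polynomial. By Example 1, the same holds for the bound on the delay.

## 7 Conclusion

We have studied timed games under pure delay, without bounding the number of pending actions. For every positive rational $r$, it is undecidable whether the controller wins under delay $r$, and whether she wins under some greater delay. Yet whether she wins under some positive delay is ExpSpace-complete, for parity conditions as well as for reachability and safety.

The proof also shows what a controller for small delays looks like. She inspects the plant at times separated by a uniform positive distance, and issues one batch of bounded length after each inspection. Her choices are guided by finitely many memory states and by linearly many stored fractional parts.

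Our results concern a single delay shared by all actions. We leave open whether Theorem 2 extends to actions with different small delays, where commands may overtake each other, and to the convention of [17] under which the environment orders simultaneous commands.
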